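# Best-of-Both-Worlds Algorithms for Locally Observable Partial Monitoring: A Horizon-Free Corruption Term and Four Stochastic Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

This study determines how best-of-both-worlds regret depends on the horizon $T$ in non-degenerate locally observable partial monitoring games without duplicate actions. For $k$ actions and at most $m$ symbols per action, we give an anytime algorithm with adversarial regret $O(mk^{3/2}\sqrt T)$. When the optimal action is unique, its regret in the stochastic regime with corruption level $C$ is
$$O\Big(\sum_{a\ne a^*}m^2k^2\log T/\Delta_a+\sqrt{Cm^2k^3/\Delta_{\min}}\Big),$$
where the $\Delta_a$ are the suboptimality gaps. The corruption term does not depend on $T$.

We further divide the stochastic instances with a unique optimal action into four explicit types. On these types, the same algorithm has regret
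$$O(1),\qquad O(\log\log T),\qquad O(\log\log T\cdot\log\log\log T),\qquad O(\log T),$$
with instance-dependent constants. On every instance of the last three types, we prove a matching lower bound for all algorithms whose adversarial regret is $O(\sqrt t)$ at every time $t$.

## 1 Introduction

Partial monitoring (PM) models online decisions whose losses are hidden from the learner. A game is specified by a known loss matrix $\mathcal L\in[0,1]^{k\times d}$ and a known feedback matrix $\Phi\in\Sigma^{k\times d}$. In round $t$, an opponent picks an outcome $x_t\in[d]$ while the learner picks an action $A_t\in[k]$. The learner pays $\mathcal L_{A_tx_t}$ and sees only $\sigma_t=\Phi_{A_tx_t}$. The regret is
$$R_T=\max_aR_T(a),\qquad R_T(a)=\mathbb E\Big[\sum_{t=1}^T(\mathcal L_{A_tx_t}-\mathcal L_{ax_t})\Big].$$

Outcomes are i.i.d. from $\nu^*$ in the *stochastic regime*, and may depend arbitrarily on the past in the *adversarial regime*. Best-of-both-worlds (BOBW) algorithms (Bubeck and Slivkins, 2012) handle both regimes without being told which one holds. Tsuchiya, Ito and Honda (2023) gave the first such algorithms for PM, with stochastic regret of order $(\log T)^2$. They later reduced this to $\log T$ (Tsuchiya et al., 2024).

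These results leave two questions about the horizon. First, their corruption terms are at least of order $\sqrt{C\log T}$, so the guaranteed cost of a fixed amount of corruption grows forever. Second, their stochastic bounds grow on every instance, even when the feedback of the optimal action is enough to show that it is optimal. We settle both questions for locally observable games.

**Table 1.** Regret bounds for non-degenerate locally observable games, up to constants and lower-order terms. Here $\mathcal R$ is the stochastic bound in the same row, and $H=m^2k^2\sum_{a\neq a^*}1/\Delta_a$.

| Algorithm | Stochastic | Adversarial | Corruption term |
|---|---|---|---|
| Lattimore and Szepesvári (2020) | – | $mk^{3/2}\sqrt{T\log k}$ | – |
| Tsuchiya et al. (2023) | $m^2k^4\log T\log(kT)/\Delta_{\min}$ | $mk^{3/2}\sqrt{T\log T\log k}$ | $\sqrt{C\mathcal R}$ |
| Tsuchiya et al. (2024) | $H\log T$ | $mk^{3/2}\sqrt{T\log T}$ | $\sqrt{CH\log T}$ |
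| **Proposed** | $H\log T$, and the four rates of Theorem 7 | $mk^{3/2}\sqrt T$ | $\sqrt{C\min\{H\log k,\ m^2k^3/\Delta_{\min}\}}$ |

### 1.1 Contribution of This Study

We keep the assumptions of Tsuchiya et al. (2023) for locally observable games: the game is non-degenerate, has no duplicate actions, and has a unique optimal action whenever gaps are used. One algorithm achieves all of the following.

- **Finite-time bounds (Theorem 6).** The adversarial bound has no logarithmic factor, and the corruption term has no dependence on $T$. On an explicit class of instances, the entire regret is bounded in $T$, provided the expected number of corrupted rounds is bounded.
- **Four stochastic rates (Theorem 7).** The algorithm has the optimal order of growth on every instance, among algorithms with $O(\sqrt t)$ adversarial regret at all times. All four rates occur in one game with two actions and four outcomes.
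- **Optimal dependence on corruption (Proposition 8).** For the same class of algorithms, a term of order $\sqrt C$ is necessary on every instance of every non-trivial game.

The horizon-free corruption term concerns corrupted outcomes. Under an abstract self-bounding constraint, we recover the bound of Tsuchiya et al. (2024). We do not improve their worst-case coefficient of $\log T$, and we do not treat games that are only globally observable.

### 1.2 Technical Summary

The self-bounding technique controls how often suboptimal actions are played, but not when. The factor $\log T$ in the corruption term comes from allowing these plays to spread over all time scales. We add an offset to each cumulative loss estimate which restores its positive drift. An inverse-moment bound then shows that the effect of corruption decays after about $C/\Delta_{\min}$ rounds. Only the first moment of the offset is needed.

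To go below $\log T$, we pause the learning algorithm and repeat one candidate action. Each observed symbol gives a worst-case bound on how much the candidate lost against each competitor. In the stochastic regime, these bounds form random walks. Positive drift allows a pause to last forever, whereas negative drift forces exploration at every time scale.

With zero drift, a verified advantage of size $s$ covers the fluctuations of about $s^2$ rounds. Verification is therefore needed about $\log\log T$ times. Each verification costs $O(1)$ observations if one observation can refute the worst case, and $O(\log\log\log T)$ otherwise.

### 1.3 Related Work

Our exploration rule adapts the water transfer and minimax arguments of Lattimore and Szepesvári (2019, 2020), with the restricted feasible set of Tsuchiya et al. (2023, 2024). It supplies bandit feedback to Tsallis-INF (Zimmert and Seldin, 2021). Antos et al. (2011) gave a reduction from two-action PM to bandits. For globally observable games, see Tsuchiya and Ito (2024).

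For multi-armed bandits, Masoudian and Seldin (2021) reduced the logarithm in the corruption term. Ito (2021) proved a lower bound that is tight up to a logarithmic factor. The work closest to our corruption analysis is Zhao and Tan (2026) on linear bandits. Using positive and inverse moments of cumulative estimates, they obtain a horizon-free term proportional to $\sqrt C\,\Delta_{\min}^{-129/256}$. We also use inverse moments, and obtain the exponent $1/2$ in PM. For bandit feedback, our corruption term is $O(\sqrt{Ck/\Delta_{\min}})$.

For purely stochastic problems, Komiyama et al. (2015) identify the optimal coefficient of $\log T$ in PM, and Lattimore and Munos (2014) study bounded regret in structured bandits. Evaluating an action by the worst outcome consistent with the feedback goes back to Rustichini (1999). Spending accumulated negative regret, and proving lower bounds over separated time windows, are ideas of Auer and Chiang (2016). Dann et al. (2023) also select candidates by frequency of play.

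## 2 Background

**Notation.** We write $\mathcal P(B)$ for the distributions on $B$, and $\ell_a$ for row $a$ of $\mathcal L$. The symbol $\lesssim$ hides only universal constants.

**Partial Monitoring.** The cell $\mathcal C_a$ consists of the $u\in\mathcal P([d])$ for which $a$ minimizes $\langle\ell_a,u\rangle$. The set $\Pi$ of *Pareto optimal* actions consists of those whose cells have dimension $d-1$. Their cells cover the simplex, so $R_T=\max_{a\in\Pi}R_T(a)$. Actions $a,b\in\Pi$ are *neighbors* if $\dim(\mathcal C_a\cap\mathcal C_b)=d-2$.

Throughout, the rows of $\mathcal L$ are distinct, every nonempty cell has dimension $d-1$ (non-degeneracy), and $|\Pi|\ge2$ (non-triviality). We also assume *local observability*: for all neighbors $a,b$ there is a function $w_{ab}$ with
$$w_{ab}(a,\Phi_{ax})+w_{ab}(b,\Phi_{bx})=\mathcal L_{ax}-\mathcal L_{bx}\quad\text{for all }x.$$
We set $w_{ab}(c,\cdot)=0$ for $c\notin\{a,b\}$. Each row of $\Phi$ contains at most $m$ distinct symbols.

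**Loss Difference Estimation.** The following facts are standard (Lattimore and Szepesvári, 2019, 2020). Appendix A proves all lemmas.

**Lemma 1.** *One can choose $|w_{ab}|\le m$. If the values $\langle\ell_a,u\rangle$, $a\in\Pi$, are distinct, then every $a\in\Pi$ is joined to their minimizer by a path of neighbors along which these values decrease.*

Summing along a simple path gives, for all $a,b\in\Pi$, a function $G_{ab}$ with
$$|G_{ab}|\le2m,\qquad \sum_cG_{ab}(c,\Phi_{cx})=\mathcal L_{ax}-\mathcal L_{bx}.$$

**Intermediate Regimes.** An *instance* is a distribution $\nu^*$ with a unique optimal action $a^*$. Its gaps are $\Delta_a=\langle\ell_a-\ell_{a^*},\nu^*\rangle$, and $\Delta_{\min}=\min_{a\in\Pi\setminus\{a^*\}}\Delta_a$.

In the *stochastic regime with adversarial corruptions*, the opponent draws $x'_t\sim\nu^*$ and replaces it by $x_t$, without seeing the learner's randomization in round $t$. Define
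$$C=\mathbb E\sum_{t\le T}\|\mathcal Le_{x_t}-\mathcal Le_{x_t'}\|_\infty,\qquad C_0=\mathbb E\sum_{t\le T}\mathbf 1[x_t\ne x_t']\ \ge C.$$
Let $\mathbb E_t$ denote expectation given the history before round $t$. There are predictable $c_t\ge0$ with
$$\mathbb E_t[\mathcal L_{ax_t}-\mathcal L_{a^*x_t}]\ge\Delta_a-c_t\quad\text{for all }a,\qquad\mathbb E\sum_tc_t\le2C.\tag{1}$$

In the *adversarial regime with a self-bounding constraint*, we assume only that $R_T=R_T(a^*)\ge\mathbb E\sum_t\Delta_{A_t}-C$. Here $a^*\in\Pi$, and $\Delta\in[0,1]^k$ vanishes exactly at $a^*$. Both regimes satisfy
$$R_T(a^*)\ge\mathbb E\sum_t\Delta_{A_t}-2C.\tag{2}$$

**Types of Instances.** For $a,b\in\Pi$, a symbol $\sigma$ of row $b$, and a set $S$ of such symbols, let
$$\phi_{ba}(\sigma)=\min\{\mathcal L_{ax}-\mathcal L_{bx}:\Phi_{bx}=\sigma\},$$
$$\mathcal X_{ba}(S)=\{x:\Phi_{bx}\in S,\ \mathcal L_{ax}-\mathcal L_{bx}=\phi_{ba}(\Phi_{bx})\}.$$
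Thus $\phi_{ba}(\sigma)\in[-1,1]$ is the advantage of $b$ over $a$ guaranteed by $\sigma$, and $\mathcal X_{ba}(S)$ collects the worst-case outcomes. An action–symbol pair $(c,\sigma)$ *excludes* a set $\mathcal X$ if $\Phi_{cx}\ne\sigma$ for all $x\in\mathcal X$.

Given an instance, let $P$ be the law of $\Phi_{a^*x}$ under $\nu^*$, and let $S^*$ be its support. For $a\in\Pi\setminus\{a^*\}$:

- The *drift* of $a$ is $\rho_a=\mathbb E_{\sigma\sim P}[\phi_{a^*a}(\sigma)]$.
- The action $a$ is *critical* if $\rho_a=0$ and $\phi_{a^*a}$ does not vanish identically on $S^*$.
- A *witness* for $a$ is a pair $(c,\sigma)$ that excludes $\mathcal X_{a^*a}(S^*)$ and satisfies $\nu^*(\{x:\Phi_{cx}=\sigma\})>0$.

Every instance has exactly one of the following types.

| Type | Condition | Rate $r(T)$ |
|---|---|---|
| I | All drifts are nonnegative, and no action is critical | $1$ |
| II | All drifts are nonnegative, critical actions exist, and each has a witness | $\log\log T$ |
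| III | All drifts are nonnegative, and some critical action has no witness | $\log\log T\cdot\log\log\log T$ |
| IV | Some drift is negative | $\log T$ |

Type I contains the open set where all drifts are positive. In particular, it contains every instance whose optimal action reveals the outcome. Types II and III lie on finitely many hyperplanes.

## 3 Follow-the-Regularized-Leader

This section treats a bandit problem with arm set $\Pi$. It runs for a random number $N\in[1,T]$ of steps, where the event $\{N\ge n\}$ is determined before step $n$. At step $n$, follow-the-regularized-leader (FTRL) draws $I_n\sim q_n$ and receives $Y_n\in[0,1]$. It uses
$$q_n=\operatorname*{argmin}_{q\in\mathcal P(\Pi)}\Big\{\langle\hat L_{n-1},q\rangle-2\beta_n\Big(\sum_a\sqrt{q_a}-1\Big)\Big\},\qquad\beta_n=8\sqrt n,\tag{3}$$
where $\hat y_{na}=Y_n\mathbf 1[I_n=a]/q_{na}$ and $\hat L_n=\sum_{l\le n}\hat y_l$.

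Let $y_n$ be the conditional mean of $\hat y_n$ given the past. For any fixed $a^*\in\Pi$, define
$$U=\mathbb E\sum_{n\le N}\sum_{a\ne a^*}\sqrt{q_{na}/n},\qquad\Lambda_0=\sum_{n\le T}\frac{\sqrt{\Pr(N\ge n)}}n.$$
Note that $1/\sqrt2\le U\le2\sqrt{kT}$ and $1\le\Lambda_0\le1+\log T$. The first lemma is the usual Tsallis-INF bound.

**Lemma 2.** *For every $a\in\Pi$, $\ \mathbb E\sum_{n\le N}(\langle q_n,y_n\rangle-y_{na})\le17U$.*

The next lemma removes the horizon from the corruption term.

**Lemma 3.** *Let $\delta_{a^*}=0$ and $\delta_a\in(0,1]$ otherwise. Suppose that $y_{na}-y_{na^*}\ge\delta_a-\epsilon_n$ for all $a$ and $n\le N$, where $\epsilon_n\ge0$ is predictable and $\mathbb E\sum_{n\le N}\epsilon_n\le E$. Then, for every partition $\mathcal B$ of $\Pi\setminus\{a^*\}$,*
$$U\lesssim\Lambda_0\sum_{a\ne a^*}\frac1{\delta_a}+\sqrt{U+E}\,\sum_{B\in\mathcal B}\sqrt{\frac{|B|}{\min_{a\in B}\delta_a}}.$$

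## 4 Locally Observable Case

### 4.1 Exploration by Linear Programming

Given $q\in\mathcal P(\Pi)$ and $\kappa\ge1$, we seek distributions $\pi(\cdot|a)$ on $[k]$, numbers $f(a,c,\sigma)$, and $z\in\mathbb R^d$. For all $a\in\Pi$, $c$, $\sigma$ and $x$, they must satisfy
$$\pi(a|a)\ge\tfrac12,\qquad|f(a,c,\sigma)|\le\kappa\,\pi(c|a),\qquad\sum_cf(a,c,\Phi_{cx})=\mathcal L_{ax}-z_x,\tag{4}$$
$$\sum_{a,c}q_a\pi(c|a)\mathcal L_{cx}\le\sum_aq_a\mathcal L_{ax}.\tag{5}$$
Call $\kappa$ *admissible* if this linear system is feasible for every $q$.

**Lemma 4.** *The value $\kappa=4mk$ is admissible. For bandit feedback, $\Phi=\mathcal L$, so is $\kappa=1$.*

An *FTRL round* solves (4)–(5) for $q_n$, draws $I_n\sim q_n$, and plays $A_t\sim\pi(\cdot|I_n)$. It feeds
$$Y_n=\frac12+\frac{f(I_n,A_t,\sigma_t)}{2\kappa\,\pi(A_t|I_n)}\in[0,1]$$
to (3). By (4),
$$y_{na}-y_{nb}=\mathbb E_t[\mathcal L_{ax_t}-\mathcal L_{bx_t}]/(2\kappa).\tag{6}$$
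Hence, by (5) and Lemma 2, FTRL rounds contribute at most $34\kappa U$ to $R_T(a)$ for every $a\in\Pi$.

### 4.2 Proposed Algorithm

The algorithm interrupts FTRL with *pauses*, each with a candidate $b\in\Pi$. In a *plain round* of a pause, it plays $b$ and adds $\phi_{ba}(\sigma_t)$ to a counter $V_a$ for each $a\in\Pi$.

Let $s_i=2^{\lceil(5/4)^i\rceil}$ and $K=2mk$. Let $\eta$ be the smallest positive value of $\mathcal L_{ax}-\mathcal L_{bx}-\phi_{ba}(\Phi_{bx})$ over $a,b,x$, with $\eta=1$ if there is none. Fix $i_0\ge\max\{k,10\}$ such that, for all $i\ge i_0$,
$$\sqrt{s_i}+2+(i+1)^2\sqrt{s_{i+1}}\le s_i^{3/4},\qquad k\lceil2s_i^{3/4}/\eta\rceil\le s_i\,i^{-9}.\tag{7}$$
Such an $i_0$ exists because $s_i$ grows doubly exponentially and $s_{i+1}\le2s_i^{5/4}$.

There are two subroutines. Each resets its counters to zero when called.

**Wait$(\theta)$.** Play plain rounds until $V_a<-\theta$ for some $a$.

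**Audit$(i)$**, given a set $S$ of symbols. Play at most $i^2$ epochs of $s_i$ rounds each. Each round is independently a *sample* with probability $1/s_i$, and is plain otherwise. A sample plays a uniform action from $[k]$ and adds $kG_{ab}(A_t,\sigma_t)$ to a counter $\hat V_a$ for each $a$.

Reject immediately if some $V_a<-i\sqrt l$ after $l$ rounds of this call. Call $a$ *exempt* if $\phi_{ba}\ge0$ on $S$. At the end of epoch $u$, accept if every non-exempt $a$ meets at least one of these conditions:

- **(A)** $V_a\ge s_i^{3/4}$.
- **(B)** Some sample of this call produced a pair that excludes $\mathcal X_{ba}(S)$.
- **(C)** $\hat V_a\ge1+8K(\sqrt{u\log i}+\log i)$.

Reject if the last epoch ends without acceptance.

> **Algorithm 1.** Input: an admissible $\kappa$. For $n=1,2,\dots$:
>
> 1. Play the $n$-th FTRL round.
> 2. If $n=4^j$ for some $j\ge1$, perform *pause $j$*:
>    - Choose $b\in\operatorname{argmax}_a\sum_{l\le n}q_{la}$ and run Wait$(2^j)$.
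>    - If $2^j=s_h$ for some $h\ge i_0$, let $S$ be the set of symbols seen in that call. For $i=h,h+1,\dots$, run Audit$(i)$ and then Wait$(\sqrt{s_i})$.
>    - Leave this inner loop as soon as an audit rejects or a plain round produces a symbol outside $S$. These exits take precedence over acceptance.

The algorithm does not use $T$. We index audits by $(h,i)$. They begin extremely late and are needed only for the asymptotic rates of types II and III.

Within the first $T$ rounds, let $N$ be the number of FTRL rounds and $J$ the expected number of samples. Let $\tau_a$ be the expected number of rounds spent in pauses whose candidate is not $a$.

**Lemma 5.** *In every environment and for every $a\in\Pi$, the pauses contribute at most*
$$3\,\mathbb E\sum_j2^j\,\mathbf 1[\text{pause }j\text{ starts with }b\ne a]+\sqrt{\tau_a}+J$$
*to $R_T(a)$.*

### 4.3 Regret Analysis for Locally Observable Games

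Define
$$H=\sum_{a\in\Pi\setminus\{a^*\}}\frac{\kappa^2}{\Delta_a},\qquad\Gamma=\min\Big\{\frac{\kappa^2k}{\Delta_{\min}},\ H\log(2k)\Big\}.$$
These satisfy $1/\Delta_{\min}\le H\le\Gamma$. For an instance of type I, let $\rho$ be the minimum of $\Delta_{\min}$ and all positive drifts.

**Theorem 6.** *Consider a non-degenerate locally observable game without duplicate actions. Run Algorithm 1 with an admissible $\kappa$, such as $4mk$. For every $T\ge2$, the following bounds hold, where (b)–(d) assume a unique optimal action.*

*(a) In the adversarial regime, $R_T\lesssim\kappa\sqrt{kT}$.*

*(b) Under a self-bounding constraint, $R_T\lesssim H\log T+\sqrt{CH\log T}$.*

*(c) In the stochastic regime with adversarial corruptions,*
$$R_T\lesssim H\log T+\sqrt{C\Gamma}.$$

*(d) If the instance in (c) has type I, then also*
$$R_T\lesssim H\log\frac{\kappa k(1+C_0)}\rho+\sqrt{C\Gamma}.$$

**Proof.** Write $\tau=\tau_{a^*}$ and $\Lambda=\Lambda_0+J$.

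*Step 1: counting samples.* Audit $(h,i)$ uses at most $i^2$ samples in expectation, given that it starts. It starts only after a call of Wait has crossed a threshold of at least $\sqrt{s_{i-1}}$, which takes at least that many rounds. Since $s_i$ grows doubly exponentially,
$$\sum_{i\ge i_0}\sum_{h=i_0}^{i}i^2\min\{1,z/\sqrt{s_{i-1}}\}\lesssim\log(e+z)\qquad(z\ge0).\tag{8}$$
Taking $z=T$ gives $J\lesssim\log T$, and hence $\Lambda\lesssim\log T$.

*Step 2: the adversarial bound.* Pause $j$ starts only if $4^j\le T$. Section 4.1 and Lemma 5 therefore give
$$R_T(a)\lesssim\kappa U+\sqrt T+J\qquad(a\in\Pi).\tag{9}$$
This proves (a).

If pause $j$ has $b\ne a^*$, then $\sum_{n\le4^j}(1-q_{na^*})\ge4^j/2$. It follows that
$$\sum_j2^j\mathbf 1[\text{pause }j\text{ starts with }b\ne a^*]\le4\sum_{n\le N}\frac{1-q_{na^*}}{\sqrt n}.$$
The right side has expectation at most $4U$. Thus
$$R_T(a^*)\lesssim\kappa U+\sqrt\tau+J.\tag{10}$$

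*Step 3: self-bounding.* Let $X=\mathbb E\sum_{n\le N}\langle q_n,\Delta\rangle+\Delta_{\min}\tau$. An FTRL round plays $a$ with probability at least $q_{na}/2$. A round of a pause plays the candidate with probability at least $1/2$. Hence (2) gives $R_T(a^*)\ge X/2-2C$.

By Cauchy–Schwarz, $\kappa U\le\sqrt{H\Lambda X}$. Also $\sqrt\tau\le\sqrt{HX}$. Combining these with (10) yields $X\lesssim H\Lambda+C$. Consequently,
$$\kappa U+\sqrt\tau+J\lesssim H\Lambda+\sqrt{CH\Lambda},\qquad\tau\lesssim\frac{H\Lambda+C}{\Delta_{\min}}.\tag{11}$$
This proves (b).

*Step 4: the corruption term.* By (1) and (6), Lemma 3 applies with $\delta_a=\Delta_a/(2\kappa)$ and $E=C/\kappa$. We use two partitions. The first has a single class. For the second, sort the gaps as $\Delta_{(1)}\le\Delta_{(2)}\le\cdots$ and group the ranks in $[2^l,2^{l+1})$. There are $O(\log(2k))$ groups, and
$$\sum_l\frac{2^l}{\Delta_{(2^l)}}\le2\sum_{a\in\Pi\setminus\{a^*\}}\frac1{\Delta_a}.$$
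Applying Cauchy–Schwarz over the groups and taking the better partition gives
$$\kappa U\lesssim H\Lambda+\sqrt{\Gamma(\kappa U+C)}.\tag{12}$$

If $C\le H\Lambda$, then (11) gives $\kappa U\lesssim H\Lambda$. Otherwise (11) gives $\kappa U\lesssim C$, which we substitute into the right side of (12). In both cases, $\kappa U\lesssim H\Lambda+\sqrt{C\Gamma}$. The bound on $\tau$ in (11) gives the same estimate for $\sqrt\tau$. By (10), it also holds for $R_T(a^*)$.

For any other $a\in\Pi$, (1) gives $R_T(a)\le R_T(a^*)+2C-\Delta_aT$. So $R_T(a)>R_T(a^*)$ forces $\sqrt T\le\sqrt{2C\Gamma}$, and then (9) applies. We conclude that
$$R_T\lesssim H\Lambda+\sqrt{C\Gamma}.\tag{13}$$
This proves (c).

*Step 5: type I.* Let $M=\kappa k(1+C_0)/\rho\ge2$, and consider a call of Wait$(\theta)$ with candidate $a^*$. Let $V'_a$ be the counter computed from the uncorrupted outcomes.

If $\rho_a=0$, then $V'_a\equiv0$. Otherwise Hoeffding's lemma shows that $\exp(-2\rho V_a')$ is a supermartingale. Thus $V'_a$ ever falls below $-\theta/2$ with probability at most $e^{-\rho\theta}$. Each corruption changes a counter by at most 2. By Markov's inequality, the probability that the call occurs with candidate $a^*$ and crosses its threshold is at most
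$$ke^{-\rho\theta}+4C_0/\theta\lesssim M/\theta.$$

The probability that the call occurs with another candidate and crosses its threshold is at most $\tau/\theta$. Therefore $\Pr(N>4^j)\lesssim(M+\tau)2^{-j}$, which gives $\Lambda_0\lesssim\log(M+\tau)$. By (8), the same bound holds for $J$.

Finally, (11) gives $\tau\lesssim M^2\Lambda$. Hence $\Lambda\lesssim\log M+\log\Lambda$, and so $\Lambda\lesssim\log M$. Substituting into (13) proves (d). ∎

## 5 Classification of Stochastic Instances

Call an algorithm *$B$-robust up to $T$* if $R_t\le B\sqrt t$ for all $t\le T$ on every fixed outcome sequence. It may know both $T$ and the instance under consideration. By Theorem 6(a), Algorithm 1 is $O(\kappa\sqrt k)$-robust up to every $T$. In this section, $B\ge1$ is fixed, and constants may depend on the game, the instance, $\kappa$ and $B$.

**Theorem 7.** *Consider a non-degenerate locally observable game without duplicate actions, and a stochastic instance with a unique optimal action. Let $r(T)$ be the rate of its type.*

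*(a) Algorithm 1 satisfies $R_T=O(r(T))$.*

*(b) If the type is II, III or IV, then for all sufficiently large $T$, every algorithm that is $B$-robust up to $T$ satisfies $R_T=\Omega(r(T))$.*

The lower bounds for types II and III use the exact order $\sqrt t$. We do not claim them for algorithms with an extra logarithm in their adversarial bound.

**Example.** Consider the game
$$\mathcal L=\Phi=\begin{pmatrix}0&0&0&1\\ 1/3&2/3&1&2/3\end{pmatrix}.$$
Here $\phi_{12}(0)=1/3$, $\phi_{12}(1)=-1/3$, and $\mathcal X_{12}(\{0,1\})=\{1,4\}$. For $\nu^*=(0,1-p,0,p)$ with $p<2/3$, action 1 is optimal and $\rho_2=(1-2p)/3$. The type is I for $p<1/2$, III for $p=1/2$, and IV for $p>1/2$. The instance $(0,0,1/2,1/2)$ has type II, since symbol $1$ of action 2 is a witness.

### 5.1 Upper Bounds

**Proof of Theorem 7(a).** Types I and IV follow from Theorem 6. For types II and III, (11) and (13) give $R_T=O(\Lambda)$ and $\tau=O(\Lambda)$. It therefore suffices to show
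$$\Lambda=O\big(r(T)+\log(e+\tau)\big).\tag{14}$$
Below, $c>0$ denotes a constant that may change between occurrences. Call a pause that enters its inner loop *correct* if $b=a^*$ and $S=S^*$.

*Correct pauses.* Consider Audit$(i)$ in a correct pause, and imagine continuing it regardless of its stopping rules. After $u$ epochs, $\hat V_a$ has mean $u\Delta_a$, variance at most $uK^2$, and independent increments bounded by $K$. By Bernstein's inequality, condition (C) fails with probability at most $e^{-cu}$ once $u$ exceeds a constant multiple of $\log i$. The audit therefore uses $O(\log i)$ epochs in expectation.

In type II, each non-exempt action has positive drift or a witness. In the first case, (A) fails after $u$ epochs with probability $O(e^{-cu})$, by Hoeffding's inequality. In the second case, each round produces the witness with probability at least $c/s_i$, so (B) fails with probability at most $e^{-cu}$. The audit therefore uses $O(1)$ epochs in expectation.

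In both types, the audit exhausts its $i^2$ epochs without accepting with probability $O(e^{-ci^2})$. Each $V_a$ has independent increments in $[-1,1]$ with nonnegative mean. Apply the maximal Hoeffding inequality on each dyadic range of $l$. The probability of rejection through $V_a<-i\sqrt l$ is at most
$$k\big(1+\log_2(i^2s_i)\big)e^{-i^2/4}=O(e^{-ci^2}).$$
No symbol outside $S^*$ can occur in a plain round. Hence a correct pause with index $h$ ever ends with probability $O(e^{-ch^2})$, and the expected number of correct pauses is $O(1)$.

A pause contains $O(\log\log T)$ audits before time $T$, all with $i=O(\log\log T)$. Each epoch contributes at most one expected sample. Thus correct pauses contribute $O(r(T))$ to $J$.

*Other pauses.* Audit $(h,i)$ starts with $b\ne a^*$ with probability at most $\tau/\sqrt{s_{i-1}}$. By (8), these audits contribute $O(\log(e+\tau))$ to $J$.

If the audit starts with $b=a^*$ and $S\ne S^*$, the preceding call of Wait must have missed a symbol of $S^*$. This has probability $O(e^{-c\sqrt{s_{i-1}}})$, so these audits contribute $O(1)$.

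*FTRL rounds.* The event $N>s_h^2$ requires the pause with index $h$ to end. The three cases above give
$$\Pr(N>s_h^2)\le\tau/s_h+O(e^{-ch^2}).$$
Since $\log s_h$ grows geometrically,
$$\Lambda_0\le O(1)+\sum_{h\ge i_0}2\log(s_{h+1})\sqrt{\Pr(N>s_h^2)}=O(\log(e+\tau)).$$
This proves (14). ∎

### 5.2 Lower Bounds

**Proof of Theorem 7(b).** By averaging, robustness also bounds $R_t(a')$ for every $a'$ when the outcomes are independent and random.

Choose an action $a$ that has negative drift in type IV, is critical in type II, and is critical without a witness in type III. Write $\phi=\phi_{a^*a}$. Define $\mu$ by drawing $\sigma\sim P$ and then a uniform $x\in\mathcal X_{a^*a}(S^*)$ with $\Phi_{a^*x}=\sigma$. The feedback of $a^*$ has the same law under $\mu$ and $\nu^*$, and
$$\langle\ell_a-\ell_{a^*},\mu\rangle=\rho_a.$$
Call a round a *deviation* if $A_t\ne a^*$. It suffices to bound the expected number of deviations under $\nu^*$ from below.

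*Type IV.* Let $g=\lceil1+4/|\rho_a|\rceil$, and take an integer $s\ge B^2g$. Draw outcomes from $\nu^*$ until time $s$, and from $\mu$ afterwards. The event $\mathcal E$ of no deviation in $(s,gs]$ has the same probability here as under $\nu^*$. Comparing with an action optimal for $\mu$ gives
$$-s+|\rho_a|(g-1)s\Pr(\mathcal E)\le B\sqrt{gs}\le s.$$
So $\Pr(\mathcal E)\le1/2$. There are $\Omega(\log T)$ disjoint windows of this form.

*Types II and III.* Let $v=\mathbb E_P[\phi^2]\in(0,1]$. For small $\varepsilon>0$, obtain $\nu_\varepsilon$ and $\mu_\varepsilon$ from $\nu^*$ and $\mu$ by multiplying the mass of each $x$ by $1-\varepsilon\phi(\Phi_{a^*x})$. These are probability distributions because $\rho_a=0$. They give the same feedback law for $a^*$, and
$$\langle\ell_a-\ell_{a^*},\mu_\varepsilon\rangle=-\varepsilon v.$$
For sufficiently small $\varepsilon$, every action optimal for $\mu_\varepsilon$ is also optimal for $\mu$.

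Fix a large power of two $s$ with $s^4\le T$. Let $D$ count the deviations in $(s,s^4]$, and let $p=\lfloor4\mathbb E_{\nu^*}D\rfloor$. Then $\Pr_{\nu^*}(D\le p)\ge3/4$. We bound $p$ from below and may assume $p\le s^2/4$. Set
$$n=2\log_2s,\qquad t_i=2^is^2,\qquad\varepsilon_i=\sqrt{(\log n)/t_i}\qquad(1\le i\le n).$$

Environment $\mathcal A_i$ uses $\nu_{\varepsilon_i}$ on the block $(t_i/2,t_i]$ and $\nu^*$ elsewhere. The blocks are disjoint, so the $n$ likelihood ratios of the outcome sequence are independent under $\nu^*$. Each has mean one and second moment $(1+\varepsilon_i^2v)^{t_i/2}\le\sqrt n$. Their average has variance at most $n^{-1/2}$. Hence, for large $s$, some $i$ satisfies
$$\Pr_{\mathcal A_i}(D\le p)\ge3/4-n^{-1/4}\ge1/2.$$

For this $i$, environment $\mathcal A_i'$ uses $\nu^*$ until time $s$, then $\mu_{\varepsilon_i}$ on the block and $\mu$ elsewhere. The probabilities of an observed history under $\mathcal A_i$ and $\mathcal A_i'$ differ only through the feedback of deviations after time $s$.

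In type III there is no witness. So every action–symbol pair that is possible under $\nu^*$ has probability at least a constant $\gamma\in(0,1)$ under both $\mu$ and $\mu_{\varepsilon_i}$. Therefore
$$\Pr_{\mathcal A_i'}(D\le p)\ge\gamma^p/2.$$
In type II the same inequality holds when $p=0$, because the relevant histories then have equal probabilities.

Now compare, in $\mathcal A_i'$, with an action optimal for $\mu_{\varepsilon_i}$. Every round after $s$ has nonnegative expected regret, and each play of $a^*$ in the block costs at least $\varepsilon_iv$. Thus
$$-s+\varepsilon_iv\,(t_i/2-p)\,\gamma^p/2\le B\sqrt{t_i},\qquad\text{so}\qquad\gamma^p\le\frac{8(B+1)}{v\sqrt{\log n}}.$$

For large $s$, this rules out $p=0$ in both types, so $\mathbb E_{\nu^*}D\ge1/4$. In type III it gives $\mathbb E_{\nu^*}D=\Omega(\log\log\log s)$. Summing over the disjoint windows with $s=2^{4^l}$ and $s^4\le T$ proves both bounds. ∎

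The corruption term is also necessary on every instance.

**Proposition 8.** *Fix an instance with a unique optimal action in a game satisfying the assumptions of Section 2. For all sufficiently large $n\le T$ and every algorithm that is $B$-robust up to $T$, some corruption with $C\le C_0\le n$ causes $R_T=\Omega(\sqrt n)$.*

**Proof.** Choose full-support distributions $u_1$, where $a^*$ is uniquely optimal, and $u_2$, where it is not optimal. The segment between them leaves $\mathcal C_{a^*}$ at a point $u_0$. Let $u_\pm=u_0\pm\varepsilon(u_1-u_0)$.

The function $u\mapsto\min_{a\ne a^*}\langle\ell_a-\ell_{a^*},u\rangle$ is concave, vanishes at $u_0$, and has some value $c>0$ at $u_1$. So it is at least $c\varepsilon$ at $u_+$ and at most $-c\varepsilon$ at $u_-$. Take $\varepsilon=4B/(c\sqrt n)$.

Under $u_-$, robustness allows at most $n/4$ expected plays of $a^*$ in the first $n$ rounds. Hence at least $n/2$ deviations occur with probability at least $1/2$. The likelihood ratio of $u_-^{\otimes n}$ to $u_+^{\otimes n}$ has second moment $\exp(O(n\varepsilon^2))=O(1)$. By Cauchy–Schwarz, the same event has probability $\Omega(1)$ under $u_+$.

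Replace the first $n$ outcomes by draws from $u_+$. These rounds contribute $\Omega(\varepsilon n)=\Omega(\sqrt n)$ to $R_T(a^*)$, and the later rounds contribute nonnegatively. ∎

## Appendix A. Omitted Proofs

### A.1 Proof of Lemma 1

Form a bipartite graph on the symbols of $a$ and those of $b$, with an edge $(\Phi_{ax},\Phi_{bx})$ for each $x$. Each component has at most $2m$ vertices, so it has a vertex within distance $m$ of all the others. Add a constant to $w_{ab}$ on one side of the component and subtract it on the other, so that $w_{ab}$ vanishes at this vertex. This preserves the defining identity. Along each edge, $|w_{ab}|$ changes by at most one. Hence $|w_{ab}|\le m$.

For the second claim, suppose $a\in\Pi$ is not optimal at $u$. Choose $u'$ in the relative interior of $\mathcal C_a$ so that the segment $[u',u]$ avoids every intersection $\mathcal C_a\cap\mathcal C_b$ of dimension below $d-2$. A generic choice works. The segment then leaves $\mathcal C_a$ at a point shared with a neighbor $b$. The function $\langle\ell_b-\ell_a,\cdot\rangle$ is positive at $u'$ and zero at that point, so it is negative at $u$. Repeating this step gives the path. ∎

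### A.2 Proof of Lemma 2

Let $F_n(L)$ be the minimum value in (3) with $\hat L_{n-1}$ replaced by $L$. Set $\zeta_{na}=\hat y_{na}-Y_n\ge-1$, and note that $\langle q_n,\hat y_n\rangle=Y_n$. The optimality condition for $q_n$ gives
$$Y_n+F_n(\hat L_{n-1})-F_n(\hat L_n)=\max_{q\in\mathcal P(\Pi)}\sum_a\Big[(q_{na}-q_a)\zeta_{na}-\beta_n\frac{(\sqrt{q_a}-\sqrt{q_{na}})^2}{\sqrt{q_{na}}}\Big].$$
Write $q_a=q_{na}(1+x)^2$. Since $\beta_n\ge2$, the summand is at most
$$-2q_{na}\zeta_{na}x-\tfrac12\beta_n\sqrt{q_{na}}\,x^2\le2q_{na}^{3/2}\zeta_{na}^2/\beta_n.$$
The conditional second moment of $\zeta_{na}$ is at most $(1-q_{na})/q_{na}$. Thus the maximum has conditional expectation at most $(4/\beta_n)\sum_{a\ne a^*}\sqrt{q_{na}}$.

Next, with $\beta_0=0$,
$$F_{n-1}(\hat L_{n-1})-F_n(\hat L_{n-1})\le2(\beta_n-\beta_{n-1})\Big(\sum_a\sqrt{q_{na}}-1\Big)\le\frac{16}{\sqrt n}\sum_{a\ne a^*}\sqrt{q_{na}}.$$
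Sum both estimates over $n\le N$, use $F_0(0)=0$ and $F_N(\hat L_N)\le\hat L_{Na}$, and take expectations. ∎

### A.3 Proof of Lemma 3

*An offset restores the drift.* Keep the notation of A.2, and define
$$Z_{na}=\hat L_{n-1,a}-F_n(\hat L_{n-1})+2\beta_n.$$
The optimality condition says that $\hat L_{n-1,a}-\beta_nq_{na}^{-1/2}$ does not depend on $a$. It follows that $Z_{na}=\beta_n(q_{na}^{-1/2}+\sum_b\sqrt{q_{nb}})$. With $W_n=\beta_n\sum_{b\ne a^*}\sqrt{q_{nb}}$, we obtain
$$\beta_nq_{na}^{-1/2}\le Z_{na}\le2\beta_nq_{na}^{-1/2}+W_n.\tag{15}$$
Moreover, $F_{n+1}(\hat L_n)\le F_n(\hat L_n)\le F_n(\hat L_{n-1})+Y_n$. Hence $Z_{n+1,a}\ge Z_{na}+\zeta_{na}$.

Let $d_n=\langle q_n,y_n\rangle-y_{na^*}+\epsilon_n$ and $D=\sum_{n\le N}d_n$. The hypothesis gives $d_n\ge0$, and Lemma 2 gives $\mathbb ED\le17U+E$. For $a\ne a^*$, set
$$\tilde Z_{na}=Z_{na}+\sum_{l<n}d_l\qquad(n\le N+1).$$
Beyond $N+1$, let this sequence increase by $\delta_a$ at each step.

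For $n\le N$, the conditional mean of $\zeta_{na}+d_n$ is at least $\delta_a$. Therefore, for all $n$,
$$\tilde Z_{n+1,a}\ge\tilde Z_{na}+\delta_a+\xi_n,$$
where $\xi_n$ is the conditionally centered $\zeta_{na}$ for $n\le N$, and zero afterwards. We have $\xi_n\ge-2$ and $\tilde Z_{na}\ge8$. By (15), the conditional variance of $\xi_n$ is at most $\tilde Z_{na}^2/(64n)$.

*An inverse moment.* For $x\ge8$ and $\xi\ge-2$, Taylor's theorem gives
$$(x+\xi)^{-4}\le x^{-4}-4x^{-5}\xi+10(x-2)^{-6}\xi^2\le x^{-4}-4x^{-5}\xi+64x^{-6}\xi^2.$$
Taking $x=\tilde Z_{na}+\delta_a$ yields
$$\mathbb E\tilde Z_{n+1,a}^{-4}\le(1+1/n)\,\mathbb E(\tilde Z_{na}+\delta_a)^{-4}.$$
Let $v_n=(\mathbb E\tilde Z_{na}^{-4})^{-1/4}$. The reverse Minkowski inequality implies $(n+1)v_{n+1}\ge n(v_n+\delta_a)$. Summing, and using $v_1\ge8$, gives
$$\mathbb E\tilde Z_{na}^{-4}\le\big(4/(\delta_an)\big)^4.\tag{16}$$

*Splitting $U$.* For $n\le N$, let $O_n=D+W_n$. If $\tilde Z_{na}\ge2O_n$, then (15) gives $\sqrt{q_{na}/n}\le32/\tilde Z_{na}$. By Cauchy–Schwarz and (16), all such terms together contribute at most $128\Lambda_0\sum_{a\ne a^*}1/\delta_a$ to $U$.

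For the remaining terms, fix $B\in\mathcal B$ and set
$$\delta=\min_{a\in B}\delta_a,\qquad\bar D=17U+E,\qquad n_0=\bar D/\delta\ge1.$$
Since $\sum_{a\in B}\sqrt{q_{na}}\le\sqrt{|B|}$, steps $n\le n_0$ contribute at most $2\sqrt{|B|n_0}$.

For $n>n_0$, let $\lambda_n=\bar D(n/n_0)^{2/3}$. Cauchy–Schwarz gives
$$\sum_{a\in B}\sqrt{q_{na}}\,\mathbf 1[\tilde Z_{na}<2O_n]\le\sqrt{|B|}\,\frac{D+W_n}{\lambda_n}+\Big(\sum_{a\in B}\mathbf 1[\tilde Z_{na}<2\lambda_n]\Big)^{1/2}.$$
By Jensen's inequality and (16), the last term has expectation at most
$$\sqrt{|B|}\,\big(8\lambda_n/(\delta n)\big)^2=64\sqrt{|B|}\,(n/n_0)^{-2/3}.$$
Also $\mathbb ED/\lambda_n\le(n/n_0)^{-2/3}$. After multiplying by $n^{-1/2}$ and summing over $n>n_0$, these two terms contribute $O(\sqrt{|B|n_0})$.

Finally, $\sqrt n/\lambda_n\le\sqrt{n_0}/\bar D$ for $n>n_0$, and $\mathbb E\sum_{n\le N}W_n/n=8U$. So the term containing $W_n$ contributes at most $\sqrt{|B|n_0}$. Summing over $B\in\mathcal B$ proves the lemma. ∎

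### A.4 Proof of Lemma 4

The triples $(\pi,f,z)$ satisfying (4) form a compact convex set. By the minimax theorem, it suffices to find, for each $u\in\mathcal P([d])$, a triple that satisfies (5) after averaging over $x\sim u$. By continuity, we may assume that the values $\langle\ell_a,u\rangle$, $a\in\Pi$, are distinct. Let $b$ be their minimizer and take $z=\ell_b$.

For $a=b$, take $\pi(b|b)=1$ and $f=0$. For $a\ne b$, use the decreasing path of Lemma 1, which has $l<k$ edges. Let $\pi(\cdot|a)$ put mass $1/2$ on $a$, and an additional mass $1/(4l)$ on each endpoint of each edge. Let $f(a,\cdot,\cdot)$ be the sum of the functions $w$ along the path.

Then (4) holds with $\kappa=4mk$. Under $u$, every action on the path is at least as good as $a$, which gives the averaged form of (5).

For bandit feedback, take $\pi(a|a)=1$, $f(a,c,\sigma)=\sigma\mathbf 1[c=a]$ and $z=0$. ∎

### A.5 Proof of Lemma 5

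Within a pause, write $g_{ta}=\mathcal L_{ax_t}-\mathcal L_{bx_t}$. Call an acceptance of Audit$(i)$ *sound* if, for every non-exempt $a$, the sum of $g_{ta}$ over its plain rounds is at least $s_i^{3/4}$. We first show that an audit accepts unsoundly with probability at most $i^{-8}$.

*Condition (A)* gives the required inequality directly, since $g_{ta}\ge\phi_{ba}(\sigma_t)$ in plain rounds.

*Condition (B).* At acceptance, every plain symbol lies in $S$, and (7) gives $V_a\ge-i^2\sqrt{s_i}\ge-s_i^{3/4}$. Each plain round with $x_t\notin\mathcal X_{ba}(S)$ then has $g_{ta}\ge\phi_{ba}(\sigma_t)+\eta$. So $n'=\lceil2s_i^{3/4}/\eta\rceil$ such rounds are enough.

If (B) holds with fewer such plain rounds, then one of the first $n'$ rounds with $x_t\notin\mathcal X_{ba}(S)$ was a sample. The sampling coin is independent of $x_t$ and the past, so this has probability at most $n'/s_i$. By (7), the union over $a$ has probability at most $i^{-9}$.

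*Condition (C).* Consider the increments
$$\mathbf 1[\text{sample}]\,kG_{ab}(A_t,\sigma_t)-\mathbf 1[\text{plain}]\,\frac{g_{ta}}{s_i-1}.$$
They have conditional mean zero, absolute value at most $K$, and conditional variance at most $2K^2/s_i$.

Freedman's inequality (1975) states that a martingale with increments at most $K$ and total conditional variance at most $V$ exceeds $\sqrt{2Vy}+2Ky/3$ with probability at most $e^{-y}$. Apply it with $y=12\log i$, and take a union over $a$ and $u\le i^2$. Except with probability $i^{-9}$, each sum after $u$ epochs is at most $8K(\sqrt{u\log i}+\log i)$. On this event, (C) implies that the sum of $g_{ta}$ over plain rounds is at least $s_i-1\ge s_i^{3/4}$.

The total probability of unsound acceptance is thus at most $2i^{-9}\le i^{-8}$.

*Accounting for regret.* Fix $a\in\Pi$. Samples contribute at most $J$. Plain rounds contribute nothing when $b=a$, so consider pause $j$ with $b\ne a$, and let $\ell$ be its length up to time $T$.

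The initial call of Wait costs at most $2^j+1$. If $a$ is exempt, all later plain rounds together cost at most one. Suppose that $a$ is not exempt. If Audit$(i)$ lasts $l_i\le i^2s_i$ rounds, its plain rounds cost at most
$$i\sqrt{l_i}+1-s_i^{3/4}\,\mathbf 1[\text{it accepts soundly}].$$
For the first audit, (7) gives $h\sqrt{l_h}+1\le s_h=2^j$.

After Audit$(i)$ accepts, the next call of Wait and the positive terms of the next audit together cost at most
$$\sqrt{s_i}+2+(i+1)\sqrt{l_{i+1}}\le\min\{s_i^{3/4},\ 2i\sqrt\ell\}.$$
Here we used (7) and $\ell\ge\max\{s_i,l_{i+1}\}$. A sound acceptance cancels this cost. Hence the plain rounds of the pause cost at most
$$3\cdot2^j+\sum_i2i\sqrt\ell\;\mathbf 1[\text{Audit}(i)\text{ accepts unsoundly}].$$
By Cauchy–Schwarz, the expectation of the last term, summed over all pauses with $b\ne a$, is at most
$$\sum_{i\ge i_0}\sum_{h=i_0}^i2i\cdot i^{-4}\sqrt{\tau_a}\le\sqrt{\tau_a}.\qquad∎$$
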